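# Fast rates in ranking: a short proof by harmonic means

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rejchel proved that, on a euclidean class of ranking rules, the convex risk is bounded by a multiple of its empirical version plus a term of order $(\ln n)/n$. He obtained the same bound for the excess risk when the class is convex and the loss is strongly convex. This paper gives a short, self-contained proof of both theorems, with explicit constants. They follow from one observation: uniformly over a small class of positive kernels, a U-statistic cannot fall far below the harmonic mean of its kernel. The proof needs only a ghost sample, a single finite net, the inequalities of Jensen and Markov, and $e^u\ge 1+u$.

**Keywords**—convex risk, euclidean class, fast rates, harmonic mean, ranking, U-statistic

## I. Introduction

A ranking rule looks at the features of two objects, such as two loan applicants or two documents, and decides which should come first. In practice the rule is often chosen by minimizing a convex loss averaged over all pairs from a sample of size $n$. The pairs overlap, so this average is a U-statistic, and results on independent observations do not apply to it directly.

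Clémençon, Lugosi and Vayatis [1] bounded the convex risk of such rules with an error of order $1/\sqrt n$. Rejchel [2, Theorems 11 and 12] improved the order to $(\ln n)/n$ for euclidean classes. His proof separates the U-statistic into a linear part and a degenerate part by the Hoeffding decomposition. The linear part is treated by local Rademacher complexities [3], which brings in Talagrand's inequality, star hulls, fixed points of sub-root functions and chaining. The degenerate part requires symmetrization of U-processes, exponential moments of Rademacher chaos and a second chaining argument. The later works [4], [5] keep the division into two parts.

None of these tools is used here. The theorems are deduced from the inequality

$$\frac{1}{\mathbf E(1/h)}\le U_n(h)+\text{a small error},$$

which holds uniformly over a class of positive kernels $h$. For $h=1+\lambda g$ the left side is at least $1+\lambda\mathbf Eg-2\lambda^2\mathbf Eg^2$. Fast rates therefore follow as soon as $\mathbf Eg^2$ is bounded by a multiple of $\mathbf Eg$.

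Several ingredients are borrowed. Writing a U-statistic as an average over random pairings is due to Hoeffding [6], and it is the source of the $1/\sqrt n$ bounds in [1]. Exchanging observations with a ghost sample and passing to a finite class goes back to Vapnik and Chervonenkis [7]; see [8] for real-valued functions and [9] for a recent version with exponential moments. The ratio $2b/(a+b)$ in (2) below is the two-point case of the normalization used for conformal e-values [10]. Lemma 5 is the convexity argument of [11], which was adapted to ranking in [2].

For independent observations, fast rates have been obtained without Talagrand's inequality before, for instance in [12], [13]. Those proofs need an additional uniform comparison of empirical and true second moments. The closest idea to the present one is that of Grünwald, Steinke and Zakynthinou [14, Lemma 1]. In a PAC-Bayesian setting, they avoid this comparison through an exponential inequality whose quadratic term involves only the ghost sample. The contribution here is the harmonic mean formulation. It achieves the same effect by a one-line inequality, and it removes the dependence between pairs in the step that introduces the ghost sample.

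Section II fixes the notation. Section III proves the harmonic mean inequality, and Section IV converts it into a bound on expectations. The main theorems and two examples are given in Section V.

## II. Ranking framework

Let $Z=(X,Y)$, $Z'=(X',Y')$ and $Z_1,\dots,Z_n$, with $n\ge2$, be independent random vectors in $\mathcal X\times\mathbb R$ with common law $P$. A *kernel* is a bounded measurable function $g(z,z')$, not necessarily symmetric. Write

$$\mathbf Eg=\mathbf E\,g(Z,Z'),\qquad U_n(g)=\frac1{n(n-1)}\sum_{i\ne j}g(Z_i,Z_j).$$

Let $\mathcal F$ be a class of measurable ranking rules $f:\mathcal X\times\mathcal X\to[-A_1,A_1]$, and let $\psi:\mathbb R\to[0,\infty)$ be a convex loss. By convexity, on $[-A_1,A_1]$ the function $\psi$ has a maximum $M$ and a Lipschitz constant $L>0$. The loss of a rule, its convex risk and its empirical risk are

$$\psi_f(z,z')=\psi[\operatorname{sgn}(y-y')f(x,x')],\qquad A(f)=\mathbf E\psi_f,\qquad A_n(f)=U_n(\psi_f).$$

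Minimizers of $A_n$ and $A$ over $\mathcal F$ are denoted by $f_n$ and $f^*$. As in [2], they are assumed to exist wherever they appear.

Suprema over classes of functions are taken to be measurable, as is done tacitly in [2]. For the suprema used here, it suffices that every rule be a pointwise limit of a sequence from one countable subclass of $\mathcal F$.

An *$\varepsilon$-net* of a class is a subclass that contains a point within distance $\varepsilon$ of each member of the class.

**Definition 1:** The class $\mathcal F$ is *euclidean*, with constants $A_0\ge1$ and $V>0$, if it has an $\varepsilon$-net in $\mathbb L^2(Q)$ of at most $A_0\varepsilon^{-V}$ elements, for every $0<\varepsilon\le1$ and every probability measure $Q$ on $\mathcal X\times\mathcal X$.

Such a net is also an $\varepsilon$-net in $\mathbb L^1(Q)$.

## III. U-statistics and harmonic means

All the probabilistic work is contained in the next theorem.

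**Theorem 2:** Let $\mathcal H$ be a class of kernels with values in $[\frac12,\frac32]$, let $\varepsilon>0$, and put $m=\lfloor n/2\rfloor$. Suppose that $\mathcal H$ has an $\varepsilon$-net in $\mathbb L^1(Q)$ of at most $N$ elements, for every finitely supported probability measure $Q$. Then for each $x>0$, with probability at least $1-e^{-x}$,

$$\forall h\in\mathcal H\qquad \frac1{\mathbf E(1/h)}\le U_n(h)+18\varepsilon+\frac{3(\ln N+x)}m. \tag{1}$$

*Proof:* For $a,b>0$ let $\varphi(a,b)=\frac12(1-a/b)$. Since $e^{-\varphi(a,b)}\ge1-\varphi(a,b)=\frac{a+b}{2b}$,

$$e^{\varphi(a,b)}+e^{\varphi(b,a)}\le\frac{2b}{a+b}+\frac{2a}{a+b}=2. \tag{2}$$

Take a uniform random permutation $\pi$ of $\{1,\dots,n\}$, independent of the sample, and form the disjoint pairs $W_i=(Z_{\pi(2i-1)},Z_{\pi(2i)})$ for $i\le m$. Let $W_1',\dots,W_m'$ be independent copies of $(Z,Z')$, independent of everything else. These $2m$ pairs are independent, each with law $P\otimes P$. Put

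$$S(h)=\sum_{i=1}^m\varphi\big(h(W_i),h(W_i')\big),\qquad T=\sup_{h\in\mathcal H}S(h).$$

For $I\subset\{1,\dots,m\}$, define $S_I(h)$ and $T_I$ in the same way after exchanging $W_i$ and $W_i'$ for all $i\in I$. Every $T_I$ has the same law as $T$.

Fix the values of the $2m$ pairs. Multiplying the inequalities (2) for $a=h(W_i)$, $b=h(W_i')$, $i\le m$, gives

$$\sum_Ie^{S_I(h)}\le2^m\qquad\text{for every }h\in\mathcal H.$$

Let $Q$ be the empirical measure of the $2m$ pairs, and let $\mathcal H_0$ be an $\varepsilon$-net in $\mathbb L^1(Q)$ of at most $N$ elements. Both partial derivatives of $\varphi$ are at most $3$ in absolute value on $[\frac12,\frac32]^2$. Replacing $h$ by a nearest element of $\mathcal H_0$ therefore changes each $S_I(h)$ by at most $3\cdot2m\varepsilon$. Hence

$$\sum_Ie^{T_I}\le e^{6m\varepsilon}\sum_{h\in\mathcal H_0}\sum_Ie^{S_I(h)}\le2^mNe^{6m\varepsilon}.$$

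This holds for all values of the pairs, so taking expectations gives $\mathbf Ee^T\le Ne^{6m\varepsilon}$.

Let $\mathbf E'$ denote integration over $\pi$ and $W_1',\dots,W_m'$, with the sample fixed. By Markov's inequality, with probability at least $1-e^{-x}$ the sample satisfies

$$\mathbf E'e^T\le Ne^{6m\varepsilon+x}.$$

Under $\mathbf E'$ the pairs $W_i$ and $W_i'$ are independent, and $\mathbf E'h(W_i)=U_n(h)$. For such a sample and every $h\in\mathcal H$, Jensen's inequality now gives

$$\frac m2\big[1-U_n(h)\,\mathbf E(1/h)\big]=\mathbf E'S(h)\le\mathbf E'T\le\ln\mathbf E'e^T\le6m\varepsilon+\ln N+x.$$

Multiply by $2/(m\,\mathbf E(1/h))$, which is at most $3/m$, to obtain (1). ■

## IV. From harmonic mean to expectation

In the following corollary, $g_0=0$ corresponds to the risk and $g_0=\psi_{f^*}$ to the excess risk.

**Corollary 3:** Let $\mathcal F$ be euclidean, let $g_0$ be a fixed kernel, and put $g_f=\psi_f-g_0$. Suppose that for some $B\ge L$ and all $f\in\mathcal F$,

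$$|g_f|\le B,\qquad \mathbf Eg_f^2\le B\,\mathbf Eg_f. \tag{3}$$

Then for each $K>1$ and $x>0$, with probability at least $1-e^{-x}$,

$$\forall f\in\mathcal F\qquad \mathbf Eg_f\le K\,U_n(g_f)+\frac{18K^2B}{K-1}\cdot\frac{\ln(eA_0n^V)+x}{n}. \tag{4}$$

*Proof:* Define $\lambda>0$ by $1-2\lambda B=1/K$, and let $h_f=1+\lambda g_f$. Since $\lambda B<\frac12$, these kernels take values in $[\frac12,\frac32]$. The inequality $1/t\ge2-t$ for $t>0$ and condition (3) give

$$\frac1{\mathbf E(1/h_f)}\ge\mathbf E\Big(2-\frac1{h_f}\Big)=1+\lambda\mathbf Eg_f-\lambda^2\,\mathbf E\frac{g_f^2}{h_f}\ge1+\frac\lambda K\,\mathbf Eg_f.$$

Moreover, $|h_f-h_{\tilde f}|\le\lambda L|f-\tilde f|\le\frac12|f-\tilde f|$ pointwise. Thus a $1/n$-net of $\mathcal F$ for the $(x,x')$-marginal of $Q$ yields a $1/(2n)$-net of $\{h_f:f\in\mathcal F\}$ for $Q$. Apply Theorem 2 with $\varepsilon=1/(2n)$ and $N=A_0n^V$. As $m\ge n/3$, with probability at least $1-e^{-x}$ every $f\in\mathcal F$ satisfies

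$$1+\frac\lambda K\,\mathbf Eg_f\le1+\lambda U_n(g_f)+\frac{9(1+\ln N+x)}n.$$

Subtract $1$ and multiply by $K/\lambda=2K^2B/(K-1)$. ■

### A. Second moment of the excess loss

For the risk, condition (3) follows from $0\le\psi_f\le M$. For the excess risk it comes from the curvature of $\psi$.

**Definition 4:** The *modulus of convexity* of $\psi$ on $[-A_1,A_1]$ is

$$\delta(\varepsilon)=\inf\Big\{\frac{\psi(s)+\psi(t)}2-\psi\Big(\frac{s+t}2\Big):\ s,t\in[-A_1,A_1],\ |s-t|\ge\varepsilon\Big\}.$$

**Lemma 5:** If $\mathcal F$ is convex and $\delta(\varepsilon)\ge c\varepsilon^2$ for some $c>0$ and all $\varepsilon\ge0$, then every $f\in\mathcal F$ satisfies

$$\mathbf E(\psi_f-\psi_{f^*})^2\le\frac{L^2}{2c}\,[A(f)-A(f^*)].$$

*Proof:* For $s,t\in[-A_1,A_1]$,

$$[\psi(s)-\psi(t)]^2\le L^2(s-t)^2\le\frac{L^2}c\Big[\frac{\psi(s)+\psi(t)}2-\psi\Big(\frac{s+t}2\Big)\Big].$$

Substitute $s=\operatorname{sgn}(Y-Y')f(X,X')$ and $t=\operatorname{sgn}(Y-Y')f^*(X,X')$, and take expectations. The rule $(f+f^*)/2$ belongs to $\mathcal F$, so its risk is at least $A(f^*)$. The last bracket therefore has expectation at most $\frac12[A(f)-A(f^*)]$. ■

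## V. Conclusions: main theorems and examples

Take $K=3$ in Corollary 3. Since $2\ln n\ge1$, the last term of (4) is at most $D(\ln n+x)/n$, where

$$D=81B\,[V+2\ln(eA_0)]. \tag{5}$$

The next two statements are Theorems 11 and 12 of [2]. The unspecified constant that multiplies $e^{-x}$ there is equal to $1$ here.

**Theorem 6:** Let $\mathcal F$ be euclidean, and let $D$ be given by (5) with $B=\max(L,M)$. For each $x>0$, with probability at least $1-e^{-x}$,

$$\forall f\in\mathcal F\qquad A(f)\le3A_n(f)+D\,\frac{\ln n+x}n.$$

In particular, this bound holds for $f=f_n$.

*Proof:* Since $0\le\psi_f\le B$, one has $\psi_f^2\le B\psi_f$. Apply Corollary 3 with $g_0=0$. ■

**Theorem 7:** Let $\mathcal F$ be convex and euclidean, and suppose that $\delta(\varepsilon)\ge c\varepsilon^2$ for some $c>0$ and all $\varepsilon\ge0$. Let $D$ be given by (5) with $B=\max\big(L,\,2LA_1,\,L^2/(2c)\big)$. For each $x>0$, with probability at least $1-e^{-x}$,

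$$\forall f\in\mathcal F\qquad A(f)-A(f^*)\le3[A_n(f)-A_n(f^*)]+D\,\frac{\ln n+x}n. \tag{6}$$

On the same event,

$$A(f_n)-A(f^*)\le D\,\frac{\ln n+x}n. \tag{7}$$

*Proof:* The bound $|\psi_f-\psi_{f^*}|\le2LA_1$ and Lemma 5 give (3) for $g_0=\psi_{f^*}$, so Corollary 3 yields (6). Then (7) follows from $A_n(f_n)\le A_n(f^*)$. ■

**Remark 8:** By (4), the factor $3$ in both theorems may be replaced by any $K>1$, if $81$ in (5) is replaced by $18K^2/(K-1)$. This recovers [2, Remark 13]. The assumption $f(x,x')=-f(x',x)$ of [2] is not needed, and ties $Y=Y'$ are allowed.

**Remark 9:** The heavier methods remain useful for other statements. Condition (3) concerns the whole kernel, whereas the Hoeffding decomposition can exploit the smaller variance of its conditional expectation [1]. Chaining also gives better rates than a single net for classes much larger than euclidean ones [5]. Neither refinement is involved in Theorems 6 and 7.

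**Example 10:** Let $\mathcal X\subset\mathbb R^d$ have finite diameter $\Delta$, and let $\mathcal F$ consist of the linear rules $a^{\top}(x-x')$ with $|a|\le R$. This class is convex and bounded by $A_1=R\Delta$. Covering the ball of parameters shows that it is euclidean with $V=d$ and $A_0=(1+2R\Delta)^d$. If $\psi''\ge\mu>0$ on $[-A_1,A_1]$, as for the exponential and logistic losses, then $\delta(\varepsilon)\ge\mu\varepsilon^2/8$, and both theorems apply.

**Example 11:** After $k$ rounds, boosting with normalized weights returns a convex combination of $k$ base rules. Suppose that the base class is euclidean and bounded by $1$, and let $\mathcal F$ be the class of these combinations. Approximating the $k$ rules and the vector of weights separately shows that $\mathcal F$ is euclidean, so Theorem 6 applies.

Contrary to a statement in [2, Example 15], this class need not be convex, because a midpoint may require $2k$ base rules. However, Lemma 5 does not use the euclidean property, and Corollary 3 does not use convexity of the class. For the exponential loss, (6) therefore remains valid if $f^*$ is taken to minimize $A$ over a convex class that contains $\mathcal F$ and is bounded by $1$.
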